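# Minimax Optimal Inference for Every Ranking Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much signal is needed to test an arbitrary ranking property of an item in the Bradley–Terry–Luce model, where each pair among $n$ items is sampled with probability $p$ and compared $L$ times. Liu, Fang and Lu gave a general test that is powerful at separation $\sqrt{\log n/(npL)}$. We show that the minimax separation is of order $\sqrt{\log(2ab)/(npL)}$, where $a$ and $b$ are two certificate sizes of the property. This holds for every property and every $L\ge1$ once $np$ exceeds a constant multiple of $\log(2ab)$, so the comparison graph may be disconnected. The lower bound rests on Huang's sensitivity theorem. For the top-$K$ test we find the leading constant, which shows that testing one item is as hard as recovering the whole top-$K$ set. We also obtain the optimal rates for familywise testing of monotone properties and for top-$K$ selection under false discovery rate control.

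## 1. Introduction

Rankings of players, products and language models are routinely computed from noisy pairwise comparisons. The standard model for such data is the Bradley–Terry–Luce (BTL) model, in which a latent score vector $\theta\in\mathbb R^n$ governs both the true ranking and the outcomes. In the usual design, each pair is sampled with probability $p$ and then compared $L$ times.

Liu, Fang and Lu (2023) introduced a general way to pose inferential questions in this model. A ranking property of item $i$ is any statement that depends only on the set of items ranked above $i$, and the problem is to test
$$H_0:\text{ the property fails}\qquad\text{vs.}\qquad H_a:\text{ the property holds}.$$
Their general testing theorem (Section 3.2 of their paper) gives a test of asymptotic level $\alpha$ whose power tends to one when $\theta$ is at distance $C\sqrt{\log n/(npL)}$ from the null. Its assumptions include $np\gtrsim\log n$ and $L\gg n^2\log^3n$. Later work removed the condition on $L$, but did not determine the smallest detectable distance for a given property. In this paper we determine it, up to constants, for every property.

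### 1.1. Motivating Applications

The following problems were posed by Liu et al. (2023), whose general theorems assign them the same rate. We show that their optimal rates differ.

**Example 1.1 (Pairwise test).** Test whether item $i$ is ranked above a given item $j$.

**Example 1.2 (Single top-$K$ test).** Test whether item $i$ is among the $K$ best items. More generally, test whether it is among the $K$ best of a given group of $m$ items, such as its own product category.

**Example 1.3 (Top-$K$ selection).** Report most of the $K$ best items while controlling the false discovery rate (FDR).

### 1.2. Major Contributions

Let $a$ and $b$ count the relative positions needed to refute and to confirm a property, as made precise in Definition 2.4. Both lie between $1$ and $n-1$. For scores in a bounded range we prove the following.

- **The optimal rate for every property** (Theorem 5.3). At level $\alpha$ and power $1-\beta$, the minimax separation satisfies
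$$\delta^*\asymp\sqrt{\frac{\log(ab/(\alpha\beta))}{npL}}\qquad\text{whenever }np\ge C\log\frac{ab}{\alpha\beta}.$$
The complexity of the property thus replaces $n$ in both the rate and the sampling condition. There is no condition on $L$, and the optimal test has level $\alpha$ in finite samples.

- **The sharp threshold for the single top-$K$ test** (Theorem 5.6). If $np\gg\log n$, then $\delta^*$ is asymptotic to $\bar\sigma\{\sqrt{2\log K}+\sqrt{2\log(n-K)}\}$ for an explicit standard error $\bar\sigma$.

- **Optimal multiple testing** (Theorems 4.1 and 4.2). We find the optimal familywise rate for every family of monotone properties. For top-$K$ selection with $K\le n/2$ and FDR at most $\alpha$, the optimal rate is $\sqrt{\log(n/(\alpha K))/(npL)}$. Liu et al. (2023) asked for a more powerful method than their Benjamini–Yekutieli procedure. We show that any procedure of that kind needs $\log n$ in place of $\log(n/(\alpha K))$.

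### 1.3. Literature Review

**Ranking inference.** Gao et al. (2023) proved central limit theorems for the scores when $np\gg(\log n)^{3/2}$, with $L=1$ allowed. This settles Example 1.1 in that range. Fan et al. (2022, 2023) built simultaneous rank intervals and top-$K$ tests by the multiplier bootstrap, the second paper with $L=1$ allowed. Their guarantees are asymptotic, need polylogarithmic degrees, and use a critical value for a maximum over all competitors. Han et al. (2026) and Yang and Ma (2026) study the scores on general graphs. Chandra and Xie (2025) give finite-sample rank confidence sets by the repro-samples method. We know of no earlier minimax characterization for tests of general ranking properties.

**Top-$K$ recovery.** Chen and Suh (2015) and Chen et al. (2019) found the rate for exact recovery. Chen, Gao and Zhang (2022) found its sharp constant and the optimal error of partial recovery. These results assume a gap between the $K$-th and $(K+1)$-th scores. A test or an FDR procedure must also control its errors when the gap is arbitrarily small.

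**Methods.** Our intervals combine three known ideas: coordinatewise refinement of a pilot estimate (Chen and Suh 2015), comparison through a common pool of random opponents (Shah and Wainwright 2018), and betting statistics for bounded means (Waudby-Smith and Ramdas 2024). Our general lower bound uses the second moment method (Ingster and Suslina 2003) and theorems of Nisan (1991) and Huang (2019). Sensitivity was used to bound the cost of computing with noisy bits by Reischuk and Schmeltz (1991) and Gács and Gál (1994). Minimal certificates also arise for Boolean functions with uncertain inputs (Benson et al. 2025).

**Paper Organization.** Section 2 sets up the problem. Section 3 gives the test, Section 4 treats multiple testing, and Section 5 gives the lower bounds. The remaining proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $y_+=\max(y,0)$. The $k$-th largest entry of $\theta$ is $\theta_{(k)}$, the $j$-th basis vector is $e_j$, and TV is total variation distance. The constants $C,C_1,\dots$ depend only on the condition number $\kappa$ defined below, and $C$ may change from line to line.

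## 2. Preliminaries and Problem Setup

### 2.1. Bradley–Terry–Luce Model

Let $\psi(t)=1/(1+e^{-t})$. For each pair $\{j,k\}$, let $A_{jk}=A_{kj}\sim\mathrm{Bernoulli}(p)$ with $p$ known. Let $Y_{jk}=1-Y_{kj}$ be the fraction of $L$ comparisons that $j$ wins against $k$, so that $LY_{jk}\sim\mathrm{Bin}(L,\psi(\theta_j-\theta_k))$. These variables are independent, and $Y_{jk}$ is observed only if $A_{jk}=1$.

For $\kappa>1$, define
$$\Theta(\kappa)=\{\theta:\max_j\theta_j-\min_j\theta_j\le\log\kappa\},\qquad \sigma_i(\theta)=\Big\{pL\sum_{k=1}^n\psi'(\theta_i-\theta_k)\Big\}^{-1/2}.$$
We often use
$$|(\log\psi')'|\le1,\qquad \frac1{4\kappa}\le\psi'(t)\le\frac14\quad\text{for }|t|\le\log\kappa.\tag{2.1}$$
In particular, $4\le npL\,\sigma_i^2(\theta)\le4\kappa$ on $\Theta(\kappa)$.

### 2.2. Ranking Property and Certificates

Fix an item $i$. We encode a ranking by $x\in\{-1,1\}^{[n]\setminus\{i\}}$, where $x_j=1$ means that $j$ is ranked above $i$. The definition of Liu et al. (2023) then reads as follows.

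**Definition 2.1 (Ranking property).** A ranking property of item $i$ is a function $f$ from such sign vectors to $\{0,1\}$, and it holds when $f(x)=1$. We always assume that $f$ is not constant. It is *monotone* if $f(x)=1$ and $x'\le x$ imply $f(x')=1$.

**Definition 2.2 (Distance to the null).** Let
$$\Delta(\theta,f)=\min_{x:f(x)=0}\ \max_{j\ne i}\ \big(x_j(\theta_i-\theta_j)\big)_+.$$

We test $H_0:\Delta(\theta,f)=0$. For distinct scores, this says exactly that the property fails. By continuity, allowing ties does not change the level of any test. For the top-$K$ property, $\Delta(\theta,f)=(\theta_i-\theta_{(K+1)})_+$.

**Remark 2.3.** Liu et al. (2023) measure distance by the smallest $|\theta_i-\theta_j|$ over *legal pairs*, meaning those for which swapping the two scores destroys the property. For monotone $f$, which covers all their examples, this equals $\Delta(\theta,f)$. Indeed, both are the smallest $d$ such that the property fails when the items above $i$ are those with $\theta_j\ge\theta_i-d$.

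For other properties, no valid test has power guaranteed by the legal-pair distance. Take $i=1$, and let $f(x)=0$ exactly when $(x_2,x_3)=(1,-1)$ or $x_4=1$. Let $\theta=(0,\epsilon,2\epsilon,-c,\dots)$, with the remaining scores below $-c$. Its legal-pair distance is $c$, yet as $\epsilon\to0$ it becomes indistinguishable from the null vector $(0,\epsilon,-\epsilon,-c,\dots)$.

For $z\in\{-1,0,1\}^{[n]\setminus\{i\}}$, let $|z|$ be the size of its support. Write $z\subseteq x$ if $x$ agrees with $z$ on that support.

**Definition 2.4 (Certificates).** The vector $z$ is a *$c$-certificate* if $f(x)=c$ for every sign vector $x\supseteq z$. It is *minimal* if it ceases to be one when any nonzero entry is set to zero. Let
$$a=a(f)=\max_{x:f(x)=0}\min\{|z|:z\subseteq x\text{ is a 0-certificate}\},$$
$$b=b(f)=\max\{|z|:z\text{ is a minimal 1-certificate}\}.$$

**Lemma 2.5.** *For $\delta>0$, we have $\Delta(\theta,f)\ge\delta$ if and only if some 1-certificate $z$ satisfies $z_j(\theta_j-\theta_i)\ge\delta$ on its support. In that case we may take $|z|\le b$.*

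*Proof.* Given such a $z$, every $x$ with $f(x)=0$ has $x_j=-z_j$ for some $j$ in the support, so $\Delta(\theta,f)\ge\delta$. Conversely, suppose $\Delta(\theta,f)\ge\delta$. Let $z_j=\mathrm{sign}(\theta_j-\theta_i)$ if $|\theta_j-\theta_i|\ge\delta$, and $z_j=0$ otherwise. Every $x\supseteq z$ has $x_j(\theta_i-\theta_j)<\delta$ for all $j$, and hence $f(x)=1$. Now delete entries of $z$ until it is minimal. ∎

**Definition 2.6 (Minimax separation).** Let $\alpha,\beta\in(0,1/4]$. A number $\delta>0$ is *detectable* if some test has, over $\theta\in\Theta(\kappa)$, rejection probability at most $\alpha$ when $\Delta(\theta,f)=0$ and at least $1-\beta$ when $\Delta(\theta,f)\ge\delta$. The infimum of the detectable $\delta$ is $\delta^*(f)$.

## 3. Inference

In this section we construct the test. When $np\ll\log n$, the scores cannot all be estimated, so we cannot start from a uniformly accurate estimator. We instead allow a biased pilot estimate, and arrange that it distorts the scores of two compared items by the same monotone map.

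### 3.1. Intervals on a Common Scale

Fix an integer $M\ge3$. For a reference set $B\subset[n]$, let $\mathcal F_B$ be generated by the data on pairs inside $B$. Let $\hat\theta^B$ be an $\mathcal F_B$-measurable maximizer of the likelihood of those data over $[0,\log M]^B$. For $j\notin B$, $k\in B$ and $t\in\mathbb R$, define
$$D_{jk}(t)=\Big[\sqrt L\,\{Y_{jk}-\psi(t-\hat\theta^B_k)\}\Big]_M,\qquad [y]_M=\max\{-M,\min(y,M)\}.$$
Given $\eta\in(0,1)$, put $u=\log(M^2/\eta)$ and
$$\lambda_g=\min\Big\{\frac gM\sqrt{\frac u{np}},\ \frac1{2M}\Big\},\qquad T_j^\pm(t)=\max_{g\in[M^2]}\sum_{k\in B}A_{jk}\log\{1\pm\lambda_gD_{jk}(t)\}.$$
Both functions are continuous, $T_j^+$ is nonincreasing, and $T_j^-$ is nondecreasing. The interval of item $j$ has endpoints
$$\ell_j^B(\eta)=\sup\{t:T_j^+(t)>u\},\qquad r_j^B(\eta)=\inf\{t:T_j^-(t)>u\},$$
with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. The first lemma shows that these intervals cover targets that are ordered like the scores.

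**Lemma 3.1 (Coverage).** *We always have $\ell_j^B(\eta)\le r_j^B(\eta)$. For every $\theta\in\mathbb R^n$, there are $\mathcal F_B$-measurable $\tau_j^B\in[-\infty,\infty]$, $j\notin B$, such that $\theta_j\ge\theta_{j'}$ implies $\tau_j^B\ge\tau_{j'}^B$ and, for all $\eta$,*
$$\mathbb P\big(\ell_j^B(\eta)>\tau_j^B\big)\le\eta,\qquad \mathbb P\big(r_j^B(\eta)<\tau_j^B\big)\le\eta.$$

*Proof.* See Appendix A.1. ∎

The second lemma shows that well-separated scores give disjoint intervals.

**Lemma 3.2 (Separation).** *There is a constant $C_1$ with the following property. Let $\theta\in\Theta(\kappa)$, $i\in[n]$, $M\ge C_1$, $|B|\ge(1-3/M)n$ and $np\ge C_1M^{10}$. There are an event $\mathcal A_B\in\mathcal F_B$ of probability at least $1-3e^{-n/2}$ and $\mathcal F_B$-measurable numbers $t_B(\vartheta)$, defined for $|\vartheta-\theta_i|\le1/M$, for which the following holds. Suppose $\eta,\zeta\in(0,1)$ satisfy $np\ge C_1M^4\log(M^2/(\eta\zeta))$, and put*
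$$d(\eta,\zeta)=\Big(1+\frac{C_1}M\Big)\sigma_i(\theta)\Big\{\sqrt{2\log(M^2/\eta)}+\sqrt{2\log(1/\zeta)}\Big\}.$$
*Then $d(\eta,\zeta)\le1/M$, and on $\mathcal A_B$ every $j\notin B$ satisfies*
$$\begin{aligned}\mathbb P\big(\ell_j^B(\eta)\le t_B(\vartheta)\mid\mathcal F_B\big)&\le\zeta\quad\text{if }\theta_j\ge\vartheta+d(\eta,\zeta),\\ \mathbb P\big(r_j^B(\eta)\ge t_B(\vartheta)\mid\mathcal F_B\big)&\le\zeta\quad\text{if }\theta_j\le\vartheta-d(\eta,\zeta).\end{aligned}$$

*Proof.* See Appendix A.2. ∎

### 3.2. Hypothesis Testing

Fix a partition of $[n]$ into $M$ blocks of size at most $\lceil n/M\rceil$. Let $B_{ij}$ be the set of items outside the blocks containing $i$ and $j$. For fixed $i$, there are at most $M$ such sets.

**General testing procedure.** Put $\eta_0=\alpha/(4M)$ and $\eta_1=\alpha/(2a)$. For $j\ne i$, take $B=B_{ij}$ and set
$$\hat z_j=\begin{cases}1,&\ell_j^B(\eta_1)>r_i^B(\eta_0),\\-1,&r_j^B(\eta_1)<\ell_i^B(\eta_0),\\0,&\text{otherwise}.\end{cases}$$
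Reject $H_0$ if $\hat z$ is a 1-certificate. For monotone $f$, it suffices to replace the zeros of $\hat z$ by ones and evaluate $f$.

The procedure makes $n-1$ comparisons but adjusts for only $a$ of them. Many entries of $\hat z$ may therefore be wrong. The test remains valid because a false rejection requires an error inside one fixed 0-certificate.

**Theorem 3.3 (Level and power).** *Let $f$ be any ranking property of item $i$, and let $\alpha,\beta\in(0,1/4]$.*

*(a) For all $n,p,L,M$ and all $\theta\in\mathbb R^n$ with $\Delta(\theta,f)=0$, the test rejects with probability at most $\alpha$.*

*(b) Suppose $M\ge C_1$ and $np\ge C_1M^{10}\log(ab/(\alpha\beta))$. The test rejects with probability at least $1-\beta$ at every $\theta\in\Theta(\kappa)$ with*
$$\Delta(\theta,f)\ge\Big(1+\frac{C_1}M\Big)\sigma_i(\theta)\Big\{\sqrt{2\log a}+\sqrt{2\log b}+8\sqrt{\log\frac M{\alpha\beta}}\Big\}.\tag{3.1}$$

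*Proof.* See Appendix A.3. ∎

**Remark 3.4.** Fix $\alpha$, and take $M=\lceil C_1\rceil$ and $\beta=1/n$. Since $ab\le n^2$, the power tends to one when $np\ge C\log n$ and $\Delta(\theta,f)\ge C\sqrt{\log n/(npL)}$. Thus the worst case of Theorem 3.3 already gives the conclusion of the general testing theorem of Liu et al. (2023) for every $L\ge1$, with the distance read as in Remark 2.3.

## 4. Multiple Testing

In this section we take $M=\lceil C_1\rceil$.

### 4.1. Control of the FWER

Let $I\subseteq[n]$, and let $f_i$ be a ranking property of item $i$ for each $i\in I$. We test $H_{0i}:\Delta(\theta,f_i)=0$ by running the test of Section 3.2 at level $\alpha/|I|$. By Theorem 3.3(a), the familywise error rate (FWER) is at most $\alpha$ for all $n,p,L$ and $\theta$. We measure power by the familywise separation rate of Fromont et al. (2016).

**Theorem 4.1 (Optimal familywise rate).** *Let $\alpha,\beta\in(0,1/4]$, $W=|I|\max_{i\in I}a(f_i)b(f_i)$ and $\varrho=\sqrt{\log(W/(\alpha\beta))/(npL)}$. There is a constant $C$ such that the following hold when $np\ge C\log(W/(\alpha\beta))$.*

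*(a) At every $\theta\in\Theta(\kappa)$, with probability at least $1-\beta$, the procedure rejects all $H_{0i}$ with $\Delta(\theta,f_i)\ge C\varrho$.*

*(b) If all $f_i$ are monotone, no procedure with FWER at most $\alpha$ on $\Theta(\kappa)$ satisfies (a) with $\varrho/12$ in place of $C\varrho$.*

*Proof.* See Appendix B.1. ∎

### 4.2. FDR Control

We turn to Example 1.3. Suppose $\theta_{(K)}>\theta_{(K+1)}$, with no lower bound on the gap, and let $\mathcal T$ be the top-$K$ set. For a selected set $R$, define
$$\mathrm{FDR}=\mathbb E\frac{|R\setminus\mathcal T|}{\max(|R|,1)},\qquad\mathrm{FNR}=\mathbb E\frac{|\mathcal T\setminus R|}K.$$

For integers $1\le q\le1+\log_2K$, put $\alpha_q=\alpha^28^{-q}K/(16n)$. Write $j\succ_qk$ if $\ell_j^B(\alpha_q)>r_k^B(\alpha_q)$ with $B=B_{jk}$. Let $c_q(j)$ be the number of $k\ne j$ for which $j\succ_qk$ fails, and let
$$R_q=\{j:c_q(j)\le K-1+\alpha2^{-q}K/4\}.$$
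We report $R=R_q$ for the smallest $q$ with $|R_q|\ge2^{-q}K$, and $R=\emptyset$ if there is no such $q$.

**Theorem 4.2 (Optimal FDR control).** *Let $\alpha\in(0,1/8]$ and $\varrho=\sqrt{\log(n/(\alpha K))/(npL)}$.*

*(a) The procedure has $\mathrm{FDR}\le\alpha$ for all $n,p,L$ and all $\theta$ with $\theta_{(K)}>\theta_{(K+1)}$.*

*Moreover, there is a constant $C$ such that the following hold when $np\ge C\log(n/(\alpha K))$.*

*(b) The procedure has $\mathrm{FNR}\le\alpha$ at every $\theta\in\Theta(\kappa)$ with $\theta_{(K)}-\theta_{(K+1)}\ge C\varrho$.*

*(c) If $K\le n/2$, no procedure has both $\mathrm{FDR}\le\alpha$ and $\mathrm{FNR}\le\alpha$ at every $\theta\in\Theta(\kappa)$ with $\theta_{(K)}-\theta_{(K+1)}\ge\varrho/12$.*

*Proof.* See Appendix B.2. ∎

When $K\asymp n$ and $\alpha$ is fixed, a large constant degree and a gap of order $(npL)^{-1/2}$ suffice. The Benjamini–Hochberg and Benjamini–Yekutieli procedures select an item only if its p-value is at most $\alpha$. The next result shows that they cannot attain this rate, whichever valid p-values are used.

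**Proposition 4.3.** *Let $K\le n/2$, $0<\delta\le\frac12\min\{L^{-1/2},\log\kappa\}$ and $npL\delta^2\le(\log n)/8$. Suppose a procedure selects each item only if a top-$K$ test for that item, of level $\alpha$ on $\Theta(\kappa)$, rejects. Then $\mathrm{FNR}\ge1-\alpha-n^{-1/4}$ at $\theta=\delta\mathbf 1_{\mathcal T}$, for every $K$-set $\mathcal T$.*

*Proof.* See Appendix B.3. ∎

## 5. Lower Bound Theory

In this section we show that Theorem 3.3 is optimal for every property.

### 5.1. Lower Bound Theorem

We start with a second moment bound.

**Lemma 5.1.** *Let $L\delta^2\le1/4$, and let all score vectors below lie in $[-\delta,\delta]^n$.*

*(a) Suppose that passing from $\theta^0$ to either $\theta'$ or $\theta''$ changes each score difference by at most $2\delta$, and that at most $N$ pairs have their difference changed by both. Then the likelihood ratios with respect to $\mathbb P_{\theta^0}$ satisfy $\mathbb E_{\theta^0}[\Lambda'\Lambda'']\le(1+4pL\delta^2)^N$.*

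*(b) Let $S\subseteq[n]$ have $m\ge1$ elements, and for $j\in S$ let $\theta^j$ differ from $\theta^0$ only in coordinate $j$. Then $\bar{\mathbb P}=m^{-1}\sum_{j\in S}\mathbb P_{\theta^j}$ satisfies*
$$4\,\mathrm{TV}(\bar{\mathbb P},\mathbb P_{\theta^0})^2\le\frac{e^{4npL\delta^2}-1}m+4pL\delta^2.\tag{5.1}$$
*In particular, $\mathrm{TV}(\bar{\mathbb P},\mathbb P_{\theta^0})\ge1/2$ implies $16npL\delta^2>\log(1+m)$.*

*Proof.* Consider one comparison, with winning probabilities $q,q',q''$ under $\theta^0,\theta',\theta''$. The product of its two likelihood ratios has mean
$$1+\frac{(q'-q)(q''-q)}{q(1-q)}\le1+2\delta^2,$$
because $|q'-q|,|q''-q|\le\delta/2$ and $q(1-q)\ge\psi'(1)>1/8$. A pair changed by both vectors thus contributes a factor of at most $1-p+pe^{2L\delta^2}\le1+4pL\delta^2$. Every other pair contributes $1$. This proves (a).

For (b), expand $\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_{\theta^0})$ as a double sum. Apply (a) with $N=n$ on the diagonal and $N=1$ off it, and use $4\mathrm{TV}^2\le\chi^2$. If $16npL\delta^2\le\log(1+m)$, each term on the right of (5.1) is at most $1/4$, so $\mathrm{TV}<1/2$. ∎

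We also need two results on Boolean functions. A coordinate is *sensitive* at $x$ if flipping it changes $f(x)$. The sensitivity $s(f)$ is the largest number of sensitive coordinates at any $x$. The block sensitivity $bs(f)$ is the largest number of disjoint sets of coordinates such that flipping any one set changes the value at a common $x$.

Nisan (1991) proved that every $x$ contains an $f(x)$-certificate of size at most $s(f)\,bs(f)$. Huang (2019) proved that $bs(f)\le2s(f)^4$. Together they give
$$a(f)\le2s(f)^5.\tag{5.2}$$

**Theorem 5.2 (Necessary signal strength).** *Let $f$ be any ranking property, and let $n,p,L$ be arbitrary. If $\delta\le\frac12\min\{L^{-1/2},\log\kappa\}$ is detectable, then*
$$npL\delta^2>\frac1{128}\log\frac{ab}{\alpha\beta}.$$

*Proof.* We reduce $ab$ to a count of single-item changes, construct the corresponding hypotheses, and apply Lemma 5.1.

**Step 1.** Let $s_0$ be the largest number of sensitive coordinates at an $x$ with $f(x)=0$, and let $m=\max(b,s_0)$. If $f(x)=1$, a minimal 1-certificate $z\subseteq x$ has every sensitive coordinate of $x$ in its support. Hence $s(f)\le m$, and (5.2) gives
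$$ab\le2m^6\le(1+m)^7.\tag{5.3}$$

**Step 2.** We construct $\theta^0$ and $m$ vectors $\theta^j$ as in Lemma 5.1(b). Item $i$ has score $0$ in all of them.

If $m=b$, take a minimal 1-certificate $z$ whose support $S$ has size $m$. Put $\theta^0_k=\delta z_k$ for $k\ne i$, so that $\Delta(\theta^0,f)\ge\delta$ by Lemma 2.5. For $j\in S$, obtain $\theta^j$ by setting coordinate $j$ to zero. By minimality, some $x$ with $f(x)=0$ agrees with $z$ on $S\setminus\{j\}$. This $x$ shows that $\Delta(\theta^j,f)=0$.

Otherwise, take $x$ with $f(x)=0$ and a set $S$ of $m$ sensitive coordinates. Put $\theta^0_k=\delta x_k$ for $k\ne i$, so that $\Delta(\theta^0,f)=0$. For $j\in S$, obtain $\theta^j$ by changing the sign of coordinate $j$. Then $\Delta(\theta^j,f)\ge\delta$ by Lemma 2.5.

All these vectors lie in $[-\delta,\delta]^n\subseteq\Theta(\kappa)$.

**Step 3.** In both cases, detectability gives $\mathrm{TV}(\bar{\mathbb P},\mathbb P_{\theta^0})\ge1-\alpha-\beta\ge1/2$. By Lemma 5.1(b) and (5.3),
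$$112\,npL\delta^2>\log(ab).\tag{5.4}$$
Next fix $j\in S$. One of $\theta^0,\theta^j$ is a null vector and the other is a $\delta$-separated alternative. Apply the Cauchy–Schwarz inequality and Lemma 5.1(a), with each vector in turn as the base. This gives
$$(1-\beta)^2\le\alpha e^{4npL\delta^2},\qquad(1-\alpha)^2\le\beta e^{4npL\delta^2}.$$
Since $(3/4)^4\ge1/4\ge\sqrt{\alpha\beta}$, their product yields $16npL\delta^2\ge\log(1/(\alpha\beta))$. Adding (5.4) completes the proof. ∎

Combining the two bounds gives our main result.

**Theorem 5.3 (Minimax separation).** *There is a constant $C$, depending only on $\kappa$, such that for every ranking property $f$, every $L\ge1$ and all $\alpha,\beta\in(0,1/4]$, the condition $np\ge C\log(ab/(\alpha\beta))$ implies*
$$\frac1{12}\sqrt{\frac{\log(ab/(\alpha\beta))}{npL}}\ \le\ \delta^*(f)\ \le\ C\sqrt{\frac{\log(ab/(\alpha\beta))}{npL}}.$$

*Proof.* The upper bound is Theorem 3.3 with $M=\lceil C_1\rceil$. For large $C$, the left side is at most $\frac12\min\{L^{-1/2},\log\kappa\}$. By Theorem 5.2, neither it nor any smaller number is detectable. ∎

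For bounded $L$, the sampling condition excludes no case of vanishing separation. If it fails, Theorem 5.2 shows that $\delta^*(f)$ is bounded away from zero.

### 5.2. Applications

In this subsection $\alpha$, $\beta$ and $\kappa$ are fixed. The two examples assume the sampling condition of Theorem 5.3.

**Example 5.4.** The pairwise property has $a=b=1$, so $\delta^*\asymp(npL)^{-1/2}$ once $np$ exceeds a constant. Being among the best $K$ of a group of $m>K$ items has $a=K$ and $b=m-K$. Hence $\delta^*\asymp\sqrt{\log m/(npL)}$, whatever the value of $K$.

**Example 5.5.** The rate is not determined by the number of items on which a property depends. Following Wegener (1985), take $2k$ benchmark items and one further item $j(S)$ for each set $S$ of $k$ benchmarks, so that $n=1+2k+\binom{2k}k$. Let the property hold in either of two cases:

- item $i$ is above more than $k$ benchmarks;
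- the benchmarks below $i$ form a $k$-set $S$, and $i$ is also above $j(S)$.

This monotone property depends on every item, but $a=b=k+1$. Hence $\delta^*\asymp\sqrt{\log\log n/(npL)}$.

For the top-$K$ property, the leading constant in (3.1) is also optimal. Define
$$\bar\sigma=\max\{\sigma_i(\theta):\theta\in\Theta(\kappa),\ \theta_i=\theta_{(K)}\}.$$
Explicitly, $\bar\sigma^{-2}$ is the minimum of $pL\{1/4+(K-1)\psi'(t)+(n-K)\psi'(\log\kappa-t)\}$ over $0\le t\le\log\kappa$.

**Theorem 5.6 (Sharp threshold for the single top-$K$ test).** *Let $n\to\infty$ with $np/\log n\to\infty$, and let $1\le K<n$ and $L\ge1$ vary arbitrarily. The property "item $i$ is among the top $K$" has*
$$\delta^*=(1+o(1))\,\bar\sigma\Big\{\sqrt{2\log K}+\sqrt{2\log(n-K)}\Big\}.$$
*The test of Section 3.2 attains this threshold with a choice of $M$ that does not depend on $\kappa$.*

*Proof.* See Appendix C. ∎

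This is the threshold that Chen, Gao and Zhang (2022) found for exact recovery of the entire top-$K$ set. Their lower bound does not imply ours, since testing one item does not require identifying the others. We show that below the threshold one cannot even tell whether $K-1$ or $K$ other items are at least as good as $i$.

## 6. Conclusion

Two certificate sizes determine the minimax separation of every ranking property, and they give the exact threshold of the single top-$K$ test. The same intervals yield rate-optimal FWER and FDR procedures.

The Type I error and FDR guarantees hold at every sample size, but the constants in our power bounds are large and have not been optimized. We have not determined the leading constant for general properties, or the minimax separation when $L$ diverges and $np\ll\log(ab)$. Our coverage argument also uses the random sampling of pairs, so fixed comparison graphs need a different approach.

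## Appendix A. Proofs for Section 3

The data on pairs joining an item $j\notin B$ to $B$ are independent of $\mathcal F_B$. We write $\mathbb E_\vartheta$ for their conditional expectation when that item has score $\vartheta$, and we drop the index $j$. Let
$$\mu(\vartheta,t)=p\sum_{k\in B}\mathbb E_\vartheta D_k(t).$$
This function is continuous and nonincreasing in $t$. It is nondecreasing in $\vartheta$, because binomial laws are stochastically ordered.

### A.1. Proof of Lemma 3.1

Since $\log(1+y)\le y$, the inequality $T^+(t)>u$ implies $\sum_kA_kD_k(t)>0$. Likewise, $T^-(t')>u$ implies $\sum_kA_kD_k(t')<0$. Hence $t<t'$, which gives $\ell_j^B\le r_j^B$.

Let $\tau_j^B=\sup\{t:\mu(\theta_j,t)>0\}$, a nondecreasing function of $\theta_j$. For $t>\tau_j^B$ and each $g$,
$$\mathbb E_{\theta_j}\prod_{k\in B}\{1+\lambda_gA_kD_k(t)\}=\prod_{k\in B}\{1+\lambda_gp\,\mathbb E_{\theta_j}D_k(t)\}\le e^{\lambda_g\mu(\theta_j,t)}\le1.$$
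Markov's inequality and a union bound give $\mathbb P(T^+(t)>u\mid\mathcal F_B)\le M^2e^{-u}=\eta$. As $t\downarrow\tau_j^B$, these events increase to $\{\ell_j^B>\tau_j^B\}$. The bound for $r_j^B$ follows in the same way, using $\mu(\theta_j,t)>0$ for $t<\tau_j^B$. ∎

### A.2. Proof of Lemma 3.2

The constants $C$ below do not depend on $C_1$, which is chosen large at the end. Put $\varepsilon=1/(M\sqrt L)$.

**Step 1: the pilot is accurate on most items.** Let $m=|B|\ge n/2$ and $\rho=1/(2M^3)$. Orient the sampled pairs in $B$. On them define $(\partial x)_{jk}=x_j-x_k$ and $\xi_{jk}=Y_{jk}-\psi(\theta_j-\theta_k)$. Let $\Pi$ be the orthogonal projection onto the range of $\partial$. Let $\mathcal A_B$ be the event that:

1. at most $pm^2$ pairs in $B$ are sampled;
2. every $S\subset B$ with $\rho m\le|S|\le(1-\rho)m$ is joined to $B\setminus S$ by at least $\rho pm^2/4$ sampled pairs;
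3. $\|\Pi\xi\|_2\le3\sqrt{m/L}$.

By Chernoff's bounds, the first two conditions fail with probabilities at most $e^{-pm^2/6}$ and $2^me^{-\rho pm^2/16}$. Both are at most $e^{-m}$.

Given the graph, Hoeffding's inequality shows that $\langle w,\xi\rangle>\sqrt{2m/L}$ has probability at most $e^{-4m}$ for each unit vector $w$. The unit sphere in the range of $\partial$ has a $1/2$-net of size at most $5^m$, so the third condition also fails with probability at most $e^{-m}$. Thus $\mathbb P(\mathcal A_B)\ge1-3e^{-n/2}$. From now on we work on $\mathcal A_B$.

Let $x=\hat\theta^B-\theta_B$. Since $M\ge\kappa$, a shift of $\theta_B$ lies in $[0,\log M]^B$. On this box, $\psi'\ge1/(4M)$ at every score difference. The optimality of $\hat\theta^B$ and Taylor's formula give
$$\frac{\|\partial x\|_2^2}{8M}\le\langle\xi,\partial x\rangle\le\|\Pi\xi\|_2\|\partial x\|_2.$$
Hence $\|\partial x\|_1\le\sqrt{pm^2}\cdot24M\sqrt{m/L}$.

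Let $x_-$ and $x_+$ be the $\lceil\rho m\rceil$-th smallest and largest entries of $x$. The second condition applies to $\{k:x_k\le y\}$ for every $y\in[x_-,x_+)$. Integrating over $y$ gives $\|\partial x\|_1\ge(x_+-x_-)\rho pm^2/4$, and so
$$x_+-x_-\le\frac{192M^4}{\sqrt{pmL}}\le\frac\varepsilon2.$$
With $c=x_-$ and $B'=\{k\in B:x_-\le x_k\le x_+\}$, we obtain
$$|B\setminus B'|\le n/M^3,\qquad|\hat\theta_k^B-\theta_k-c|\le\varepsilon/2\quad\text{for }k\in B'.\tag{A.1}$$

**Step 2: moments.** Let $V=1/(L\sigma_i^2(\theta))$, so that $np/(4\kappa)\le V\le np/4$. Call $(\vartheta',t)$ *admissible* if $|\vartheta'-\theta_i|\le2/M$ and $|t-c-\vartheta'|\le2\varepsilon$. For such a pair, write $D_k(t)=[Z_k+h_k]_M$, where
$$Z_k=\sqrt L\{Y_k-\psi(\vartheta'-\theta_k)\},\qquad h_k=\sqrt L\{\psi(\vartheta'-\theta_k)-\psi(t-\hat\theta^B_k)\}.$$
Under $\mathbb E_{\vartheta'}$, the variable $Z_k$ has mean zero, variance $\psi'(\vartheta'-\theta_k)$ and fourth moment at most $1$.

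For $k\in B'$, (A.1) gives $|h_k|\le1/M$. The truncation error $E_k=Z_k+h_k-D_k(t)$ then satisfies $|E_k|\le|Z_k|\mathbf 1\{|Z_k|>M-1\}$. Therefore
$$\mathbb E_{\vartheta'}|E_k|\le(M-1)^{-3},\qquad\mathbb E_{\vartheta'}|Z_kE_k|\le(M-1)^{-2}.\tag{A.2}$$
By (2.1) and $n-|B'|\le4n/M$, the sum $p\sum_{k\in B'}\psi'(\vartheta'-\theta_k)$ lies within $CV/M$ of $V$. Using $D_k^2\le(Z_k+h_k)^2$ on $B'$ and $D_k^2\le M^2$ elsewhere, we get
$$p\sum_{k\in B}\mathbb E_{\vartheta'}D_k(t)^2\le(1+C/M)V.\tag{A.3}$$

Differentiating the binomial law gives $\frac{\partial}{\partial\vartheta'}\mathbb E_{\vartheta'}D_k(t)=\sqrt L\,\mathbb E_{\vartheta'}[Z_kD_k(t)]$. This is nonnegative for every $k$. For $k\in B'$ it is at least $\sqrt L\{\psi'(\vartheta'-\theta_k)-(M-1)^{-2}\}$, by (A.2). Hence, at every admissible pair,
$$\frac{\partial\mu}{\partial\vartheta'}(\vartheta',t)\ge(1-C/M)\sqrt L\,V.\tag{A.4}$$

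Now fix $\vartheta$ with $|\vartheta-\theta_i|\le1/M$. At the pair $(\vartheta,\vartheta+c-\varepsilon)$, (A.1) gives $h_k\ge1/(CM)$ for $k\in B'$. Thus, for large $C_1$,
$$\mu(\vartheta,\vartheta+c-\varepsilon)\ge p|B'|\Big\{\frac1{CM}-\frac1{(M-1)^3}\Big\}-\frac{np}{M^2}>0.$$
Similarly, $\mu(\vartheta,\vartheta+c+\varepsilon)<0$. Let $t=t_B(\vartheta)$ be the smallest zero of $\mu(\vartheta,\cdot)$ between these two points.

**Step 3: the tail bound.** Put $u=\log(M^2/\eta)$, $v=\log(1/\zeta)$, $w=\sqrt{v/u}$ and $d=d(\eta,\zeta)$. Since $u+v\le np/(C_1M^4)$ and $1+C_1/M\le2$, we have $d\le\varepsilon$. Hence $(\vartheta',t)$ is admissible whenever $|\vartheta'-\vartheta|\le d$.

The statistic $T^+(t)$ is nondecreasing in each $Y_k$, so it suffices to treat an item with score exactly $\vartheta+d$. By (A.4),
$$\mu_0:=\mu(\vartheta+d,t)\ge(1-C/M)\sqrt L\,Vd.$$

Take $g=\lceil M\sqrt{2np/V}\rceil\le M^2$ and $\lambda=(g/M)\sqrt{u/(np)}$. Then
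$$\sqrt{2u/V}\le\lambda\le(1+1/M)\sqrt{2u/V},\qquad(w+2)\lambda M\le CM\sqrt{\frac{u+v}{np}}\le\frac1M.$$
In particular, $\lambda=\lambda_g$. For $|y|\le\lambda M$, Taylor's formula and $(1-\lambda M)^{-w-2}\le1+2/M$ give
$$(1+y)^{-w}\le1-wy+\tfrac12(1+2/M)\,w(w+1)y^2.$$
Apply Markov's inequality to $\prod_k\{1+\lambda A_kD_k(t)\}^{-w}$ and use (A.3):
$$\mathbb P(T^+(t)\le u\mid\mathcal F_B)\le\exp\{wu-w\lambda\mu_0+(1+C/M)w(w+1)u\}.$$
For $C_1\ge4C$, the definition of $d$ gives
$$\lambda\mu_0\ge2(1-C/M)(1+C_1/M)(1+w)u\ge2(1+C/M)(1+w)u.$$
The exponent is therefore at most $wu-w(1+w)u=-v$. By continuity, $T^+(t)>u$ implies $\ell_j^B(\eta)>t$, which proves the first bound. The second follows from the same argument with score $\vartheta-d$ and with $-D_k$ in place of $D_k$. ∎

### A.3. Proof of Theorem 3.3

(a) Since $\Delta(\theta,f)=0$, some $x$ with $f(x)=0$ satisfies $x_j(\theta_j-\theta_i)\ge0$ for all $j$. Fix a 0-certificate $z\subseteq x$ with $|z|\le a$. A 0-certificate and a 1-certificate have no common completion. Hence rejection implies $\hat z_j=-z_j$ for some $j$ in the support of $z$.

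Let $B=B_{ij}$. If $z_j=1$, then $\tau_j^B\ge\tau_i^B$, while $r_j^B(\eta_1)<\ell_i^B(\eta_0)$. So either $r_j^B(\eta_1)<\tau_j^B$ or $\ell_i^B(\eta_0)>\tau_i^B$. The case $z_j=-1$ is symmetric. In total there are at most $2M$ such events for item $i$, and one for each $j$ in the support. By Lemma 3.1, their union has probability at most $2M\eta_0+a\eta_1=\alpha$.

(b) Put $\zeta_0=\beta/(8M)$, $\zeta_1=\beta/(2b)$, $d_0=d(\eta_0,\zeta_0)$ and $d_1=d(\eta_1,\zeta_1)$. The condition on $np$ implies all hypotheses of Lemma 3.2 for each $B_{ij}$. It also gives $3Me^{-n/2}\le\beta/4$.

With $X=M/(\alpha\beta)$, we have
$$M^2/\eta_0\le X^3,\qquad1/\zeta_0\le X^2,\qquad M^2/\eta_1\le aX^2,\qquad1/\zeta_1\le bX.$$
Since $\sqrt6+4+\sqrt2<8$, (3.1) implies $\Delta(\theta,f)\ge d_0+d_1$. By Lemma 2.5, there is a 1-certificate $z$ with $|z|\le b$ and $z_j(\theta_j-\theta_i)\ge d_0+d_1$ on its support.

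By Lemma 3.2, outside an event of probability at most $\beta/4+2M\zeta_0+b\zeta_1=\beta$, the following hold for every $j$ in that support, with $B=B_{ij}$:

- $\ell_i^B(\eta_0)>t_B(\theta_i-d_0)$ and $r_i^B(\eta_0)<t_B(\theta_i+d_0)$;
- $\ell_j^B(\eta_1)>t_B(\theta_i+d_0)$ if $z_j=1$;
- $r_j^B(\eta_1)<t_B(\theta_i-d_0)$ if $z_j=-1$.

Then $\hat z$ agrees with $z$ on its support, and the test rejects. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Theorem 4.1

Part (a) follows from Theorem 3.3(b), applied with $\alpha/|I|$ and $\beta/|I|$, and a union bound.

For (b), suppose such a procedure exists and put $\delta=\varrho/12$. For large $C$, Theorem 5.2 applies to each of its component tests and gives
$$128\,npL\delta^2>\max_{i\in I}\log\frac{a(f_i)b(f_i)}{\alpha\beta}.$$
All null hypotheses hold at $\theta^0=0$. A monotone nonconstant property holds when its item is ranked first, so $\Delta(\delta e_i,f_i)\ge\delta$. The event of at least one rejection thus has probability at most $\alpha$ at $0$, and at least $1-\beta$ at each $\delta e_i$ with $i\in I$. By Lemma 5.1(b), $16npL\delta^2>\log|I|$. Adding the two inequalities gives $144\delta^2>\varrho^2$, a contradiction. ∎

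### B.2. Proof of Theorem 4.2

(a) Let $N_q$ count the pairs $j\notin\mathcal T$, $k\in\mathcal T$ with $j\succ_qk$. By Lemma 3.1,
$$\mathbb EN_q\le2\alpha_qKn=\alpha^28^{-q}K^2/8.$$
Put $F_q=|R_q\setminus\mathcal T|$ and $y_q=\alpha2^{-q}K/4$. The relations $j\succ_qk$ and $k\succ_qj$ cannot both hold, since $B_{jk}=B_{kj}$ and $\ell\le r$. Counting the failures inside $R_q\setminus\mathcal T$ and those against $\mathcal T$ gives
$$\binom{F_q}2+F_qK-N_q\le\sum_{j\in R_q\setminus\mathcal T}c_q(j)\le F_q(K-1+y_q).$$
Thus $F_q(F_q+1-2y_q)\le2N_q$, which implies $F_q\le2y_q+\sqrt{2N_q}$. By the rule for choosing $q$ and Jensen's inequality,
$$\mathrm{FDR}\le\mathbb E\max_q\frac{2^qF_q}K\le\frac\alpha2+\Big(\sum_q\frac{2\cdot4^q\,\mathbb EN_q}{K^2}\Big)^{1/2}\le\alpha.$$

(b) Apply Lemma 3.2 with $i$ the item of rank $K$, $\eta=\zeta=\alpha_1$ and $\vartheta=\theta_{(K)}-d(\alpha_1,\alpha_1)$. For large $C$, its hypotheses hold, the gap is at least $2d(\alpha_1,\alpha_1)$, and $3e^{-n/2}\le\alpha_1$. Hence, for $j\in\mathcal T$ and $k\notin\mathcal T$, the relation $j\succ_1k$ fails with probability at most $3\alpha_1$.

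An item $j\in\mathcal T$ is missing from $R_1$ only if this failure occurs for more than $\alpha K/8$ items $k\notin\mathcal T$. By Markov's inequality, $X=|\mathcal T\setminus R_1|/K$ has mean at most $24\alpha_1n/(\alpha K)\le\alpha/2$. If $X\le1/2$, then $R=R_1$. Hence $|\mathcal T\setminus R|/K\le2X$ in all cases, and $\mathrm{FNR}\le\alpha$.

(c) Suppose such a procedure $R$ exists. Put $\delta=\varrho/12$, and let $\mathbb P_{\mathcal T}$ be the law at $\delta\mathbf 1_{\mathcal T}$. Let $R'=R$ if $|R|\le2K$, and $R'=\emptyset$ otherwise. The FDR bound gives $\mathbb P_{\mathcal T}(|R|>2K)\le2\alpha$. Therefore
$$\mathbb E_{\mathcal T}\frac{|R'\cap\mathcal T|}K\ge1-3\alpha\ge\frac58,\qquad\mathbb E_{\mathcal T}\frac{|R'\setminus\mathcal T|}{n-K}\le\frac{4\alpha K}n.$$
Draw a $K$-set $\mathcal T$, an item $J\in\mathcal T$ and an item $J'\notin\mathcal T$ uniformly, and let $\mathcal T'=(\mathcal T\setminus\{J\})\cup\{J'\}$. Given $\mathcal T'$, the item $J$ is uniform outside $\mathcal T'$. Lemma 5.1(a) with $N=2n$ and the Cauchy–Schwarz inequality give, for each draw,
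$$\mathbb P_{\mathcal T}(J\in R')^2\le e^{8npL\delta^2}\,\mathbb P_{\mathcal T'}(J\in R').$$
Average over the draws, use Jensen's inequality, and write $y=n/(\alpha K)\ge16$. We obtain $(5/8)^2\le4y^{-17/18}<0.3$, a contradiction. ∎

### B.3. Proof of Proposition 4.3

Fix $i\in\mathcal T$. For each $j\notin\mathcal T$, the vector $\theta+\delta e_j$ is null for item $i$. Apply (5.1) to these $n-K\ge n/2$ vectors. Its right side is at most $2/\sqrt n+(\log n)/(2n)\le3/\sqrt n$. Hence the test for item $i$ rejects at $\theta$ with probability at most $\alpha+n^{-1/4}$. Averaging over $i\in\mathcal T$ proves the claim. ∎

## Appendix C. Proof of Theorem 5.6

Let $\rho=\sqrt{2\log K}+\sqrt{2\log(n-K)}$, and fix $\epsilon\in(0,1)$. Then $\rho\asymp\sqrt{\log n}$ and $\bar\sigma\rho\to0$.

**Upper bound.** Take $M=\lfloor\min\{\log n,(np/\log n)^{1/20}\}\rfloor$. By Theorem 3.3, the power is at least $1-\beta$ whenever $\Delta=\theta_i-\theta_{(K+1)}\ge(1+o(1))\sigma_i(\theta)\rho$, uniformly on $\Theta(\kappa)$.

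Suppose $\Delta\ge(1+\epsilon)\bar\sigma\rho$. Since $0\le\theta_i-\theta_{(K)}\le\Delta$, (2.1) gives $\sigma_i(\theta)\le\min\{e^{\Delta/2},\sqrt\kappa\}\,\bar\sigma$. Use the first bound if $\Delta\le2\sqrt\kappa\,\bar\sigma\rho$, and the second otherwise. In both cases the power condition holds for large $n$.

**Lower bound.** Put $\delta=(1-\epsilon)\bar\sigma\rho$. We show that $\delta$ is not detectable for large $n$. Passing to subsequences, we may assume that $\log K/\log n\to\gamma_1$ and $\log(n-K)/\log n\to\gamma_0$, where $\max(\gamma_0,\gamma_1)=1$.

**Step 1: two mixtures.** As in Chen, Gao and Zhang (2022), we confine the uncertainty to a small set of items. Let $\theta^\circ$ attain $\bar\sigma$, with $\theta_i^\circ=0$. Split the other items into a set $S_1$ of $K-1$ items with $\theta^\circ_j\ge0$ and a set $S_0$ of $n-K$ items with $\theta_j^\circ\le0$. Put
$$k_1=\lfloor(K-1)/\log n\rfloor,\qquad k_0=\lfloor(n-K-1)/\log n\rfloor.$$
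Let $U$ consist of $k_1$ items of $S_1$ and $k_0+1$ items of $S_0$, so that $|U|=o(n)$. Outside $U$, fix
$$\theta_j=(1-\delta/\log\kappa)\,\theta_j^\circ-\delta\,\mathbf 1\{j\in S_0\}.$$
Each item in $U$ is either *high*, with score $0$, or *low*, with score $-\delta$. All resulting vectors lie in $\Theta(\kappa)$.

Let $\bar{\mathbb P}_k$ be the law of the data when a uniformly random $k$-subset of $U$ is high. Then $\bar{\mathbb P}_{k_1}$ mixes alternatives with $\Delta\ge\delta$, and $\bar{\mathbb P}_{k_1+1}$ mixes null vectors. It suffices to prove that $\mathrm{TV}(\bar{\mathbb P}_{k_1},\bar{\mathbb P}_{k_1+1})\to0$.

**Step 2: reduction to independent observations.** Let $\bar d=\lceil2|U|p+2\log n\rceil=o(np)$. For $j\in U$, let $Z_j$ consist of the data on pairs joining $j$ to $[n]\setminus U$, together with $\bar dL$ independent coins that land heads with probability $\psi(2\theta_j+\delta)$. Given the scores, the $Z_j$ are independent, with laws $Q_{\theta_j}$ from a single family $Q_\vartheta$, $\vartheta\in[-\delta,0]$.

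The full data can be simulated from the $Z_j$. The pairs outside $U$ and the graph inside $U$ have known laws. For each comparison between $j,k\in U$, choose one of the two items by a fair toss and read its next unused coin. That item wins on heads and loses on tails. Then $j$ wins with probability
$$\tfrac12\psi(2\theta_j+\delta)+\tfrac12\{1-\psi(2\theta_k+\delta)\}=\psi(\theta_j-\theta_k),$$
as one checks for $\theta_j,\theta_k\in\{0,-\delta\}$. The coins run out only if some degree inside $U$ exceeds $\bar d$. This has probability at most $ne^{(e-1)|U|p-\bar d}\le1/n$. It therefore suffices to compare the two mixture laws of $(Z_j)_{j\in U}$.

**Step 3: a common component.** Given the sampled pairs, $Q_\vartheta$ is an exponential family in $\vartheta$. Its statistic $H$ is the number of wins plus twice the number of heads. Its log-partition function $\Psi$ satisfies
$$\Psi''(\vartheta)=L\sum_{k\notin U}A_{jk}\psi'(\vartheta-\theta_k)+4\bar dL\,\psi'(2\vartheta+\delta)=(1+o_P(1))\,\bar\sigma^{-2}$$
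uniformly on $[-\delta,0]$, by (2.1) and Chebyshev's inequality.

Take $\vartheta=-\delta\sqrt{\gamma_1}/(\sqrt{\gamma_0}+\sqrt{\gamma_1})$. Under $Q_\vartheta$, we have $H-\Psi'(\vartheta)=O_P(1/\bar\sigma)$. Since $\delta/\bar\sigma=O(\sqrt{\log n})$, Taylor's formula gives, for $\vartheta'\in\{0,-\delta\}$,
$$\log\frac{dQ_{\vartheta'}}{dQ_\vartheta}=-\frac{(\vartheta'-\vartheta)^2}{2\bar\sigma^2}+o_P(\log n).$$
Choose events $G$ with $Q_\vartheta(G)\to1$ on which both remainders are uniformly $o(\log n)$, and let $\nu=Q_\vartheta(\cdot\mid G)$. Then, as measures,
$$Q_0\ge q_1\nu,\qquad Q_{-\delta}\ge q_0\nu,\qquad\text{where }q_c=n^{-(1-\epsilon)^2\gamma_c+o(1)}\text{ for }c\in\{0,1\}.$$
If $\gamma_c>0$, then $k_c=n^{\gamma_c+o(1)}$, so $k_cq_c\to\infty$. If $\gamma_c=0$, then $\vartheta$ equals the corresponding endpoint, and we may take $q_c=Q_\vartheta(G)\to1$.

**Step 4: counting with hidden labels.** Hide each high label with probability $q_1$ and each low label with probability $q_0$, independently. The $Z_j$ can be generated from the partly hidden labels. Use $\nu$ for a hidden label, $(Q_0-q_1\nu)/(1-q_1)$ for a visible high label, and $(Q_{-\delta}-q_0\nu)/(1-q_0)$ for a visible low label.

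By exchangeability, the numbers of visible high and low labels are sufficient for distinguishing the two mixtures. Their laws are
$$\mathrm{Bin}(k_1,1-q_1)\otimes\mathrm{Bin}(k_0+1,1-q_0)\quad\text{and}\quad\mathrm{Bin}(k_1+1,1-q_1)\otimes\mathrm{Bin}(k_0,1-q_0).$$
By unimodality and the standard bound on binomial point probabilities,
$$\mathrm{TV}\big(\mathrm{Bin}(k,1-q),\mathrm{Bin}(k+1,1-q)\big)=(1-q)\max_y\mathbb P\big(\mathrm{Bin}(k,1-q)=y\big)\le\min\Big\{1-q,\frac C{\sqrt{kq}}\Big\}.$$
By Step 3, this tends to zero for both $(k_1,q_1)$ and $(k_0,q_0)$. Hence $\mathrm{TV}(\bar{\mathbb P}_{k_1},\bar{\mathbb P}_{k_1+1})\to0$. ∎
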